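\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbf{K}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}

\begin{document}

\title{Minimizing sums of rational functions without compactness:
a phase transition in the solver tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the moment relaxations of Bugarin, Henrion and Lasserre for a sum of
rational functions with positive denominators and finite infimum, when the
relaxation of order $k$ is solved up to a residual $\eps$ in its
sum-of-squares identities. On every basic closed semialgebraic set, bounded or
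not, the values converge to the global infimum if
$k\ll\log(1/\eps)\le c\,k\log k$, with $c>0$ depending on the data. If the set
contains an open cone, the exact values become stationary, possibly below the
infimum, and they reappear when $\log(1/\eps)\ge 5k\log k$. On $\R^n$, for
denominators that are positive constants plus sums of squares, we determine
the transition. Apart from countably many bandwidths, the limit is the best
bound certified by squares of functions of bandwidth
$\lim\frac2\pi k\eps^{1/2k}$. We also obtain the sharp factorial rate at which
sums of squares approximate a positive polynomial with positive definite
leading form.
\end{abstract}

\section{Introduction}

This paper is about the problem
\begin{equation}\label{pb}
f^*:=\inf_{x\in\K}f(x),\qquad f=\sum_{i=1}^N f_i,\qquad f_i=\frac{p_i}{q_i},
\end{equation}
on a nonempty set
\[
\K:=\{x\in\R^n: g_j(x)\ge0,\ j=1,\ldots,m\}.
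\]
Throughout, $p_i,q_i,g_j$ are real polynomials, no $g_j$ is identically zero,
$q_i>0$ on $\K$, and $f^*$ is finite. The set $\K$ may be {\it unbounded}.
Polynomial optimization is the case $N=1$, $q_1=1$.

Bugarin, Henrion and Lasserre \cite{bhl} attach one measure to each fraction
and obtain a hierarchy of semidefinite programming (SDP) relaxations whose
size is linear in $N$. They prove convergence when $\K$ has an algebraic
certificate of compactness. To test the need for this hypothesis they minimize
\begin{equation}\label{example}
f(x)=\frac{1+x+x^2}{1+x^2}+\frac{1+x^2}{1+2x^2}
\end{equation}
on $\R$. The computed bounds rise from $1$ to $f^*\approx1.1286$, and the
minimizer is extracted \cite[Table 1]{bhl}. They read this as slow
convergence. In fact {\it every one of these relaxations has value exactly
$1$}, as we show in Section \ref{ex1}. The solver gave the wrong value for the
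SDP and the right value for (\ref{pb}).

Effects of this kind are known. Henrion and Lasserre \cite{hl} recovered the
minimizers of the Motzkin polynomial from a relaxation whose exact value is
$-\infty$. Further examples appear in \cite{waki,nav}, and \cite{kocvara} is a
recent experimental study of solver failures on moment hierarchies. One part
of the accepted explanation is that a solver with a tolerance solves a
penalized moment problem; see Lasserre and Magron \cite{lm}. The other part is
that sums of squares (SOS) are dense among nonnegative polynomials in the
coefficient norm \cite{bcr,las,ln}. Together they show that, at a fixed
tolerance, the effect occurs at some order. They do not locate that order or
say what is computed before it. Optimal convergence rates have recently been
announced for exact polynomial hierarchies \cite{rates}, but they require
compactness.

Our aim is to describe the value $\rho_k(\eps)$ obtained at order $k$ and
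tolerance $\eps$ when both vary. The results are as follows.
\begin{itemize}
\item {\it Compactness is not needed in moderate precision.} For every
instance there is $c>0$ such that $\rho_k(\eps)\to f^*$ whenever
$k\ll\log(1/\eps)\le 2ck\log k$ (Theorem \ref{th-conv}).
\item {\it High precision removes the effect.} If $\K$ contains an open cone,
the exact values are eventually equal to some $\rho_\infty\le f^*$, and
$\rho_k(\eps)\to\rho_\infty$ when $\log(1/\eps)\ge5k\log k$
(Theorem \ref{th-stall}).
\item {\it The transition has a limiting profile.} Let $m=0$ and let each
$q_i$ be a positive constant plus an SOS. If
$\frac2\pi k\eps^{1/2k}\to\sigma$, then $\rho_k(\eps)\to\Phi(\sigma)$, except
for at most countably many $\sigma$. Here $\Phi(\sigma)$ is the SOS bound with
polynomials replaced by functions of bandwidth $\sigma$
(Theorem \ref{th-limit}). Under a gradient condition, $\Phi$ runs from
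$\rho_\infty$ to $f^*$. If these differ, the transition is at
$\log(1/\eps)=2k\log k+O(k)$ (Theorem \ref{th-sharp}).
\item {\it The density theorem has a factorial rate.} A positive polynomial
$p$ with positive definite leading form lies at distance
$((\pi\sigma(p)+o(1))/2k)^{2k}$ from the SOS of degree $2k$, where $\sigma(p)$
is the least bandwidth of an SOS representation (Theorem \ref{th-dist}).
\end{itemize}

Several ingredients are classical. The degree bound on sets containing a cone
is the stability argument of \cite{ps}. The scale $k\log k$ is suggested by
Carleman's condition, which underlies \cite{las}. Rudin \cite{rudin} related
polynomials that are not SOS to squares of band-limited functions.
Lemma \ref{lem-approx} uses the reproducing kernel of de Branges \cite{db} for
the Butterworth polynomial of filter design. Lemma \ref{lem-kernel} adapts the
kernel method of \cite{reznick,ff}.

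Section \ref{general} treats general sets $\K$. Section \ref{whole} identifies
the limit on $\R^n$ and relates it to the stopping tests of SDP solvers.
Section \ref{examples} works out four examples.

\section{SDP relaxations on closed sets}\label{general}

We write $\|x\|=\max_j|x_j|$, and $|\cdot|$ for Euclidean and Hilbert norms.
The $\ell_1$ norm of a vector, or of the coefficients of a polynomial, is
$\|\cdot\|_1$. Positive constants $c,C,M$ do not depend on $k$ or $\eps$ and
may change from line to line.

\subsection{Formulation with a tolerance}

Put $g_0=1$. Let $Q_k$ be the set of sums $\sum_{j=0}^m s_jg_j$ with $s_j$ SOS
and $\deg(s_jg_j)\le2k$. Let $u_i=\lceil(\deg q_i)/2\rceil$, with $u_1$ the
smallest, and let $2k$ be at least the degree of all the data. For a linear
functional $L$ on the polynomials of degree at most $2k$, put
$\|L\|=\max_\alpha|L(x^\alpha)|$. For $0\le\eps\le1$ define
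\begin{equation}\label{primal}
\begin{array}{rll}
\rho_k(\eps):=\displaystyle\inf_{L_i}&
\displaystyle\sum_{i=1}^N\big(L_i(p_i)+\eps\|L_i\|\big)\\[3mm]
\mbox{s.t.}&L_i\ge0\mbox{ on }Q_k,&i=1,\ldots,N,\\
&L_1(q_1)=1,\\
&L_i(hq_i)=L_1(hq_1),&\deg h\le2(k-u_i),\ i=2,\ldots,N.
\end{array}
\end{equation}
For $\eps=0$ this is the dense relaxation of \cite{bhl}. We put
$\rho_\infty:=\lim_k\rho_k(0)\in[-\infty,f^*]$. The dual of (\ref{primal}) is
\begin{equation}\label{dual}
\begin{array}{rl}
\sup&\gamma\\
\mbox{s.t.}&h_1+\cdots+h_N=\gamma,\quad\deg h_i\le2(k-u_i),\\
&p_i-h_iq_i+e_i\in Q_k,\quad\|e_i\|_1\le\eps,\quad i=1,\ldots,N.
\end{array}
\end{equation}
Thus $\eps$ is the residual tolerated in the SOS identities. Up to the choice
of norm, this is the model of \cite{lm}.

Suppose that $\K$ has an interior point. Let $\nu$ be the uniform probability
measure on a ball where all $g_j>0$. The measures $\nu/q_i$ give a strictly
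feasible point of (\ref{primal}). So (\ref{dual}) then has value
$\rho_k(\eps)$, attained whenever it is finite.

For any $\K$, the value $\rho_k(\eps)$ is nondecreasing in $\eps$. The
tolerance defines a length
\[
R:=\eps^{-1/2k},
\]
with $R=\infty$ if $\eps=0$. The measures $\delta_x/q_i(x)$ show that
\begin{equation}\label{dirac}
\rho_k(\eps)\le f(x)+\Big(\frac{\max(1,\|x\|)}R\Big)^{2k}
\sum_i\frac1{q_i(x)},\qquad x\in\K.
\end{equation}
In particular $\limsup\rho_k(\eps)\le f^*$ when $R\to\infty$. Lower bounds
will come from the identity
\begin{equation}\label{weak}
\sum_iL_i(p_i)-\gamma=\sum_iL_i(p_i-h_iq_i),
\end{equation}
valid for feasible $(L_i)$ and any $(h_i)$ satisfying the first line of
constraints in (\ref{dual}), and from the following estimate.

\begin{lemma}\label{lem-weight}
Let $\eps>0$, let $L$ be nonnegative on squares of degree at most $2k$, and
put $B(L):=L(1)+\eps\|L\|$. Let $d_1,\ldots,d_n\ge0$ be even integers with sum
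at most $2k$, and
\[
W_d(x):=\prod_{j=1}^n\max(1,|x_j|/R)^{d_j}.
\]
Every polynomial $r$ with $|r|\le W_d$ on $\R^n$ satisfies
$|L(r)|\le(4k+2)^nB(L)$.
\end{lemma}

\begin{proof}
We first recall from \cite{ln} that
$\|L\|=\max\{L(1),L(x_1^{2k}),\ldots,L(x_n^{2k})\}$. By Cauchy--Schwarz,
$\|L\|=L(x^{2\alpha})$ for some lattice point $\alpha$ of the simplex
$\{\alpha\ge0,\ \sum\alpha_j\le k\}$. If $\alpha$ is not a vertex, it is the
midpoint of two other lattice points of the simplex, and by Cauchy--Schwarz
both are maximizers. So a maximizer of largest Euclidean norm is a vertex.
Applied in the variables $t=x/R$, this gives $|L(t^\alpha)|\le B(L)$ for all
monomials of degree at most $2k$.

The hypothesis implies that $r$ has degree at most $d_j$ in $t_j$. Give the
univariate polynomials of that degree the norm
$\sup|a(t_j)|/\max(1,|t_j|)^{d_j}$. Choose an Auerbach basis, that is, a basis
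of unit vectors whose coordinate functionals have norm one. Expanding one
variable at a time writes $r$ as a combination of at most $(2k+1)^n$ products
$\prod_ja_j(t_j)$ of unit vectors, with coefficients in $[-1,1]$.

The univariate polynomials $a_j^\pm=(1+t_j^{d_j}\pm a_j)/2$ are nonnegative,
hence SOS, and $a_j=a_j^+-a_j^-$. Therefore
\[
\Big|L\Big(\prod_ja_j\Big)\Big|\le L\Big(\prod_j(a_j^++a_j^-)\Big)
=L\Big(\prod_j(1+t_j^{d_j})\Big)\le2^nB(L).
\]
\end{proof}

\subsection{Convergence in moderate precision}

\begin{theorem}\label{th-conv}
There is $c>0$, depending on the data, such that
$\rho_k(\eps)\ge f^*-k^{-c}$ for all large $k$ and all $\eps\ge k^{-2ck}$.
Hence $\rho_k(\eps_k)\to f^*$ whenever $\eps_k\ge k^{-2ck}$ and
$\eps_k^{1/k}\to0$.
\end{theorem}

\begin{proof}
The second claim follows from the first and (\ref{dirac}). For the first, by
monotonicity we may take $R=k^c$. The exponents $M$ below do not depend on
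$c$, which is chosen last. We use repeatedly that a real-valued semialgebraic
function of $R$ is $O(R^M)$ for some $M$.

Let $D_R=[-2R,2R]^n$. Call a family of functions $F_R\in C^{n+1}(D_R)$
{\it moderate} if it is semialgebraic in $(x,R)$. Its $C^{n+1}$ norm is then
$O(R^M)$. By Jackson's theorem on the cube \cite{timan}, there is a polynomial
$\tilde F$ of degree at most $k/2n$ with
\begin{equation}\label{jackson}
|F_R-\tilde F|\le CR^Mk^{-n-1}\quad\mbox{on }D_R.
\end{equation}

Let $d=2\lfloor k/n\rfloor$. Suppose that $S_R$ is moderate and positive on
$\K\cap D_R$. Let $\tilde S$ be any polynomial of degree at most $d$ that
approximates it as in (\ref{jackson}). We claim that
\begin{equation}\label{claim}
L(\tilde S)\ge-\theta B(L),\qquad\theta=CR^M/k,
\end{equation}
for every $L$ that is nonnegative on $Q_k$.

To see this, put $G_j=\lambda\max(0,-g_j)^{n+2}$ for $j\ge1$. By compactness,
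$S_R-\sum_{j\ge1}G_j^2g_j$ is positive on $D_R$ for all large $\lambda$. The
infimum of such $\lambda\ge0$ is semialgebraic in $R$, so we may take for
$\lambda$ a power of $R$. Let $G_0$ be the square root of this positive
function. All $G_j$ are moderate and $S_R=\sum_{j\ge0}G_j^2g_j$.

For large $k$ the polynomial $r=\tilde S-\sum_j\tilde G_j^2g_j$ has degree at
most $d$, and it is $O(R^Mk^{-n-1})$ on $D_R$. By the extremal property of
Chebyshev polynomials, a univariate polynomial of degree at most $d$ that is
bounded by $1$ on $[-2R,2R]$ is bounded by $\max(1,|x|/R)^d$ on $\R$. Using
this in each variable gives $|r|\le CR^Mk^{-n-1}W_{(d,\ldots,d)}$. Now
Lemma \ref{lem-weight} gives (\ref{claim}).

Let $(L_i)$ be feasible in (\ref{primal}). Let
$\eta=\frac12\min_i\min_{\K\cap D_R}q_i$, so that $1/\eta=O(R^M)$. Applying
(\ref{claim}) to $q_i-\eta$ gives $\eta L_i(1)\le1+\theta B(L_i)$. If
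$\theta\le\eta/2$, it follows that
\[
B(L_i)\le2/\eta+2\eps\|L_i\|.
\]
Next put $\gamma=f^*-1/(2R)$ and
\[
\hat f_i=\frac{p_iq_i}{q_i^2+\sum_{j\ge1}\max(0,-g_j)^{n+2}},\qquad
H_i=\hat f_i-\frac1N\Big(\sum_l\hat f_l-\gamma\Big).
\]
The $H_i$ are moderate and sum to $\gamma$. On $\K$ we have
$p_i-H_iq_i=q_i(f-\gamma)/N>0$. Take $h_i=\tilde H_i$ for $i\ge2$ and
$h_1=\gamma-\sum_{i\ge2}h_i$. By (\ref{weak}) and (\ref{claim}),
\[
\sum_iL_i(p_i)\ge\gamma-\frac{2N\theta}\eta-2\theta\eps\sum_i\|L_i\|.
\]
If $c$ is small enough, then for large $k$ we have
$\theta\le\min(1,\eta)/2$ and $2N\theta/\eta\le1/(2R)$. This gives
$\rho_k(\eps)\ge f^*-1/R$.
\end{proof}

\subsection{Stagnation in high precision}

We write an SOS as $|G|^2$, where $G$ is a polynomial map into the real
Hilbert space $\ell^2$. The next lemma is the source of the constant $2/\pi$.

\begin{lemma}\label{lem-compact}
Let $k\to\infty$ along a sequence with $2k/(\pi R)\to\sigma\in[0,\infty)$. Let
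$G_k$ be polynomial maps into $\R$ or $\ell^2$ with
\[
|G_k(x)|\le C(1+\|x\|)^M\max(1,\|x\|/R)^k,\qquad x\in\R^n.
\]
Then the $G_k$ are uniformly bounded on compact subsets of $\C^n$. After
orthogonal transformations in the $\ell^2$ case, a subsequence converges
locally uniformly to an entire map $G$ with
\begin{equation}\label{type}
|G(x+\ii v)|\le C'(1+\|x\|+\|v\|)^Me^{\sigma\|v\|},\qquad x,v\in\R^n.
\end{equation}
If $\sigma=0$, then $G$ is a polynomial map.
\end{lemma}

\begin{proof}
Every univariate complex polynomial $a$ satisfies
\[
\log|a(\ii)|\le\int_\R\log|a(t)|\,\frac{dt}{\pi(1+t^2)}.
\]
Apply this to $a(t)=\langle G_k(x+tv),e\rangle$, with $e$ a complex unit
vector. We have $1+\|x+tv\|\le(1+\|x\|+\|v\|)(1+|t|)$. For $\|x\|<R$ and $T>0$
we also have
\[
\log^+\frac{\|x+tv\|}R\le\log^+\frac{|t|\,\|v\|}{R-\|x\|},\qquad
\int_\R\log^+\frac{|t|}T\,\frac{dt}{\pi t^2}=\frac2{\pi T}.
\]
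Hence
\[
|G_k(x+\ii v)|\le C'(1+\|x\|+\|v\|)^M\exp\frac{2k\|v\|}{\pi(R-\|x\|)}.
\]
This gives local boundedness, and (\ref{type}) for any limit.

In the $\ell^2$ case, enumerate the monomials. By Gram--Schmidt, arrange that
the coefficient of the $l$th monomial lies in the span of the first $l$ basis
vectors. In both cases Cauchy's estimates and a diagonal argument now give a
subsequence that converges locally uniformly in norm. The last statement is
Liouville's theorem.
\end{proof}

\begin{theorem}\label{th-stall}
Suppose that $\K$ contains a translate of a nonempty open cone. Then:
\begin{enumerate}
\item[(a)] $\rho_k(0)=\rho_\infty$ for all large $k$. If all $f_i$ are bounded
on $\K$, then $\rho_\infty\le\sum_i\inf_\K f_i$.
\item[(b)] If $k^2\eps_k^{1/2k}\to0$, then $\rho_k(\eps_k)\to\rho_\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a direction in the cone at which no leading form of a $g_j$ vanishes.
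Take a narrow simplicial cone around it and translate it far in that
direction. This gives $\Gamma=a+\sum_{l=1}^n\R_+v_l$, with independent $v_l$,
on which all $g_j>0$. Being continuous and semialgebraic on a closed set,
$1/g_j$ and $1/q_i$ have polynomial growth on $\Gamma$.

For a feasible point of (\ref{dual}), write
$p_i-h_iq_i+e_i=\sum_j|G_{ij}|^2g_j$. Dividing by $q_i$ and summing gives
\[
\sum_{i,j}\frac{|G_{ij}|^2g_j}{q_i}=f-\gamma+\sum_i\frac{e_i}{q_i},\qquad
|e_i(x)|\le\Big(\frac{\max(1,\|x\|)}R\Big)^{2k}.
\]
Every term on the left is nonnegative on $\Gamma$. So on $\Gamma$,
\begin{equation}\label{growth}
|G_{ij}|^2+|h_i|\le C(1+|\gamma|)(1+\|x\|)^M\max(1,\|x\|/R)^{2k}.
\end{equation}

For $\eps=0$, this bounds all degrees independently of $k$, so $\rho_k(0)$ is
eventually constant. Also $\gamma-\sum_{l\ne i}f_l\le h_i\le f_i$ on $\K$. If
the $f_i$ are bounded, each $h_i$ is bounded on $\Gamma$, hence constant. This
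proves (a).

For (b), we have $\rho_k(\eps_k)\ge\rho_k(0)$, and by monotonicity we may
assume $\eps_k>0$. The sequence is bounded above by (\ref{dirac}). Let
$\gamma$ be a finite limit point, and take optimal solutions of (\ref{dual})
along a corresponding subsequence. Substitute $x=a+\sum_lz_l^2v_l$ with
$z\in\R^n$. Then $\max(1,\|x\|/R)\le\max(1,\|z\|/R')^2$ with $R'=\sqrt{R/C}$,
and $k/R'\to0$.

By (\ref{growth}) and Lemma \ref{lem-compact} with $\sigma=0$, we may assume
that $G_{ij}$ and $h_i$ converge to polynomial maps of $z$. The limits are even
in each $z_l$, so they are polynomial in $x$. Since $e_i\to0$ pointwise, they
satisfy the identities of (\ref{dual}) with $\eps=0$ on $\Gamma$, hence
everywhere. Thus $\gamma\le\rho_\infty$.
\end{proof}

For bounded terms on such a set, the exact hierarchy therefore never does
better than minimizing each fraction separately.

\section{SDP relaxations on the whole space}\label{whole}

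In this section we locate the transition precisely and describe what happens
inside it.

\begin{assumption}\label{ass1}
There are no constraints ($m=0$), and each $q_i$ is a positive constant plus a
sum of squares of polynomials.
\end{assumption}

The condition on $q_i$ is automatic for $n=1$ and for polynomial optimization.

\subsection{Band-limited formulation}

The {\it spectrum} of a continuous function of polynomial growth on $\R^n$ is
the support of its Fourier transform, normalized so that
$e^{\ii\langle\xi,x\rangle}$ has spectrum $\{\xi\}$. The function is
{\it band-limited} if its spectrum is compact. It has {\it bandwidth} $\sigma$
if its spectrum lies in $\{\|\xi\|_1\le\sigma\}$. By the
Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{hormander}, an entire
function satisfying (\ref{type}) has bandwidth $\sigma$. If the quotient of a
band-limited function by a polynomial is entire, it has the same bandwidth
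\cite[Theorem 7.3.2]{hormander}.

Let $\Sigma_\sigma$ be the cone of functions $|G|^2$, where $G$ has bandwidth
$\sigma$ and takes values in a separable real Hilbert space. Then $\Sigma_0$
is the cone of SOS polynomials. Tensor products show that
$\Sigma_\sigma\Sigma_\tau\subset\Sigma_{\sigma+\tau}$. Define
\begin{equation}\label{phi}
\begin{array}{rl}
\Phi(\sigma):=\sup&\gamma\\
\mbox{s.t.}&h_1+\cdots+h_N=\gamma,\quad h_i\mbox{ real of bandwidth }2\sigma,\\
&p_i-h_iq_i\in\Sigma_\sigma,\quad i=1,\ldots,N.
\end{array}
\end{equation}
The function $\Phi$ is nondecreasing with values in $[-\infty,f^*]$, and
$\Phi(0)=\rho_\infty$ by duality.

Lemma \ref{lem-compact} leads from (\ref{dual}) to (\ref{phi}). The next two
lemmas lead back. Fix $\sigma>0$ and put $R=2k/(\pi\sigma)$. For
$\lambda\in(0,\infty)^n$, write $W^\lambda$ for the weight $W_d$ with
$d_j=2\lfloor\lambda_jk/(2\sigma)\rfloor$. It is nondecreasing in $\lambda$,
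and $W^\lambda W^\mu\le W^{\lambda+\mu}$. Lemma \ref{lem-weight} applies to it
when $\|\lambda\|_1\le2\sigma$.

A sequence $A=(A_k)$ of polynomial maps {\it $\lambda$-approximates} $F$ if the
spectrum of $F$ lies in the open box $\prod_j(-\lambda_j,\lambda_j)$ and, for
large $k$,
\[
|F-A_k|\le Ce^{-ck}W^\lambda\quad\mbox{on }\R^n.
\]
This forces $\deg A_k\le k\|\lambda\|_1/\sigma$ for large $k$.

\begin{lemma}\label{lem-approx}
Every band-limited $F$, scalar or Hilbert-valued, with spectrum in
$\prod_j(-\lambda_j,\lambda_j)$ can be $\lambda$-approximated.
\end{lemma}

\begin{proof}
Write $F=F*\kappa$, where $\hat\kappa$ is smooth and compactly supported in the
box. This shows that $F$ is entire and, for some $\omega_j<\lambda_j$,
\[
|F(z)|\le C(1+\|z\|)^M\exp\sum_j\omega_j|{\rm Im}\,z_j|.
\]
Fix $\eta>0$ with $\omega_j<\lambda_j/(1+\eta^2)$ for all $j$.

We start with one variable and a degree $d\ge M+2$. Let $E$ be the monic
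polynomial whose roots are the $d$ roots of $1+t^{2d}$ in the lower
half-plane. Let $E^*(t)=\overline{E(\bar t)}$, so that $EE^*=1+t^{2d}$. For an
entire $\phi$ that is $O((1+|z|)^M)$ in the strip $|{\rm Im}\,z|\le\eta$, put
\[
\Pi\phi(t)=\frac1{2\pi\ii}\int_\R
\frac{E(t)E^*(z)-E^*(t)E(z)}{z-t}\,\frac{\phi(z)\,dz}{1+z^{2d}}.
\]
This is a polynomial in $t$. For real $t$, indent the path slightly below $t$
and separate the two terms. Move the first path up and the second down. The
only pole crossed is $z=t$, in the first term. Hence $\Pi=I+\Delta$, where
\[
\Delta\phi(t)=\frac{E(t)}{2\pi\ii}\int_{\R+\ii\eta}
\frac{\phi(z)\,dz}{E(z)(z-t)}
-\frac{E^*(t)}{2\pi\ii}\int_{\R-\ii\eta}\frac{\phi(z)\,dz}{E^*(z)(z-t)}.
\]

In the upper half-plane, $\log|E|$ is the Poisson integral of its boundary
values, which are at least $d\log^+|t|$. On a horizontal line the Poisson
integral of $\log^+|t|$ is smallest on the imaginary axis, because $\log^+|t|$
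is even and nondecreasing in $|t|$. So for real $s$,
\[
\log|E(s+\ii\eta)|\ge\frac{2d\eta}\pi\int_1^\infty
\frac{\log t\,dt}{t^2+\eta^2}\ge dU,\qquad U:=\frac{2\eta}{\pi(1+\eta^2)}.
\]
Also $|E(s+\ii\eta)|\ge|E(s)|\ge\max(1,|s|)^d$. A weighted geometric mean of
the two bounds gives
\[
|E(s+\ii\eta)|\ge e^{(d-M-2)U}\max(1,|s|)^{M+2}.
\]
Consequently, if $|\phi(s\pm\ii\eta)|\le T\max(1,|s|)^M$, then
\begin{equation}\label{delta}
|\Delta\phi(t)|\le CTe^{-dU}\max(1,|t|)^d .
\end{equation}

Now take $\phi(t)=F(Rt)$ in $n$ variables, and apply $\Pi$ in each variable
with degree $d_j$. The result $\prod_j(I+\Delta_j)\phi$ is a polynomial. It
differs from $\phi$ by the terms $\prod_{j\in J}\Delta_j\phi$ with
$J\ne\emptyset$. By (\ref{delta}), each of them is at most
\[
CR^M\,W^\lambda(Rt)\prod_{j\in J}e^{\omega_jR\eta-d_jU}.
\]
Since $d_j=\pi\lambda_jR/2+O(1)$, the exponent is
$R\eta(\omega_j-\lambda_j/(1+\eta^2))+O(1)\le-ck$ for large $k$. Taking the
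real part of the polynomial finishes the proof.
\end{proof}

A function of bandwidth $\tau$ must be split before this lemma is used. For
$\delta>0$, take a smooth partition of unity $(\psi_\mu)$ in frequency,
indexed by $\mu\in\{\delta,2\delta,\ldots\}^n$, with $\psi_\mu$ even and
supported in
\[
\{\xi:\mu_j-2\delta<|\xi_j|<\mu_j,\ j=1,\ldots,n\}.
\]
The {\it pieces} $F_\mu$ of $F$ are defined by $\hat F_\mu=\psi_\mu\hat F$. If
$F$ has bandwidth $\tau$ and $F_\mu\ne0$, then $\|\mu\|_1<\tau+2n\delta$.

\begin{lemma}\label{lem-sum}
Let $F^1+\cdots+F^r=0$ be scalar band-limited functions. Suppose that $A^a$
$\lambda^a$-approximates $F^a$, with $\|\lambda^a\|_1\le2\sigma$. Then, for
large $k$ and every $L$ nonnegative on squares of degree at most $2k$,
\[
\Big|L\Big(\sum_aA^a\Big)\Big|\le Ce^{-ck}B(L).
\]
\end{lemma}

\begin{proof}
The spectra are compact subsets of open boxes. So for small $\delta$,
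$F^a_\mu\ne0$ implies $\mu\le\lambda^a$ in every coordinate. Let $A^a_\mu$
$\mu$-approximate $F^a_\mu$, with $A^a_\mu=0$ if $F^a_\mu=0$. Since
$\sum_\mu F^a_\mu=F^a$ and $\sum_aF^a_\mu=0$,
\[
\Big|A^a-\sum_\mu A^a_\mu\Big|\le Ce^{-ck}W^{\lambda^a},\qquad
\Big|\sum_aA^a_\mu\Big|\le Ce^{-ck}W^\mu.
\]
These finitely many polynomials add up to $\sum_aA^a$.
Lemma \ref{lem-weight} applies to each nonzero one.
\end{proof}

\subsection{The limit of the SDP relaxations}

To a sequence of tolerances $\eps_k>0$ we associate
\begin{equation}\label{sigma}
\sigma_k:=\frac2\pi\,k\,\eps_k^{1/2k}
=\frac2\pi\exp\frac{2k\log k-\log(1/\eps_k)}{2k}.
\end{equation}

\begin{theorem}\label{th-limit}
Under Assumption \ref{ass1}:
\begin{enumerate}
\item[(a)] Let $\gamma$ be feasible in (\ref{phi}) at bandwidth $\tau$, and
let $\sigma>\tau$. If $\sigma_k\ge\sigma$, then
$\rho_k(\eps_k)\ge\gamma-Ce^{-ck}$ for large $k$.
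\item[(b)] If $\sigma_k\to\sigma<\infty$, every finite limit point of
$\rho_k(\eps_k)$ is feasible in (\ref{phi}) at bandwidth $\sigma$.
\item[(c)] The function $\Phi$ is right-continuous. If
$\sigma_k\to\sigma<\infty$, and either $\sigma=0$ or $\sigma$ is not one of
the at most countably many jumps of $\Phi$, then
\[
\lim_{k\to\infty}\rho_k(\eps_k)=\Phi(\sigma).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), by monotonicity we may take $\sigma_k=\sigma$. Write
$p_i-h_iq_i=|G_i|^2$ as in (\ref{phi}). Take $\delta$ so small that the nonzero
pieces of $G_i$ have $\|\mu\|_1<\sigma$ and those of $h_i$ have
$\|\mu\|_1<2\sigma$. Approximate every piece by Lemma \ref{lem-approx}, and
sum the approximations. This gives polynomial maps $A_i$ for $G_i$ and
polynomials $a_i$ for $h_i$, $i\ge2$. Put $a_1=\gamma-\sum_{i\ge2}a_i$, and
split $h_1$ accordingly into $\gamma$ and the pieces of $-h_2,\ldots,-h_N$.
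For large $k$ we have $\deg A_i\le k$ and $\deg a_i\le2(k-u_i)$.

A fixed function of polynomial growth is $O(R^MW^\lambda)$ for every
$\lambda$. So the inner product of the approximations of two pieces
$G_{i,\mu}$, $G_{i,\mu'}$ is a $(\mu+\mu')$-approximation of
$\langle G_{i,\mu},G_{i,\mu'}\rangle$. For the same reason, multiplication by
$q_i$ preserves approximation if the box is slightly enlarged. A polynomial
approximates itself. Expand $p_i-h_iq_i-|G_i|^2=0$ into these terms and apply
Lemma \ref{lem-sum}. For feasible $(L_i)$ we get
\[
L_i(p_i-a_iq_i)\ge L_i(|A_i|^2)-Ce^{-ck}B(L_i)\ge-Ce^{-ck}B(L_i).
\]
Assumption \ref{ass1} and $L_i(q_i)=1$ give $B(L_i)\le C+\eps_k\|L_i\|$. For
large $k$, the penalty in (\ref{primal}) absorbs the part of the error that
involves $\|L_i\|$. So (\ref{weak}) proves (a).

For (b), take optimal solutions of (\ref{dual}) along a subsequence with a
finite limit. Since $m=0$, the bound (\ref{growth}) holds on all of $\R^n$.
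Apply Lemma \ref{lem-compact} to $G_{i0}$, and to $h_i$ with $2k$ in place of
$k$. The limits have bandwidths $\sigma$ and $2\sigma$. As $e_i\to0$
pointwise, they are feasible in (\ref{phi}).

For (c), the values are bounded above by (\ref{dirac}), so (b) gives
$\limsup\rho_k(\eps_k)\le\Phi(\sigma)$. By (a),
$\liminf\rho_k(\eps_k)\ge\Phi(\tau)$ for every $\tau<\sigma$. When $\sigma=0$,
use $\rho_k(\eps_k)\ge\rho_k(0)$ instead. Finally let
$\gamma<\lim_{\tau\downarrow\sigma}\Phi(\tau)$. By (a),
$\rho_k(\eps_k)\ge\gamma$ for large $k$ if $\sigma_k\downarrow\sigma$ slowly
enough. So $\Phi(\sigma)\ge\gamma$ by (b), which proves right-continuity.
\end{proof}

The same limit governs any method that stops on small residuals and a small
duality gap, provided that the moments it returns are $o(1/\eps)$. Call a
{\it $\delta$-solution} a feasible point of (\ref{dual}) together with
functionals $L_i$ such that:
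\begin{itemize}
\item the equations of (\ref{primal}) hold within $\delta$ for monomials $h$;
\item the moment matrices $(L_i(x^{\alpha+\beta}))$ have eigenvalues at least
$-\delta$;
\item $|\sum_iL_i(p_i)-\gamma|\le\delta$ and $\eps\|L_i\|\le\delta$.
\end{itemize}

\begin{corollary}\label{cor-solver}
Under Assumption \ref{ass1}, let $\sigma_k\to\sigma<\infty$, with $\Phi$
finite and continuous at $\sigma$. Then there are $\delta_k$-solutions with
$\delta_k\to0$. The values $\gamma_k$ of every such sequence converge to
$\Phi(\sigma)$.
\end{corollary}

\begin{proof}
Take $(L_i)$ within $1/k$ of optimal in (\ref{primal}). Then
\[
\tfrac12\eps_k\sum_i\|L_i\|\le\rho_k(\eps_k)-\rho_k(\eps_k/2)+1/k.
\]
This tends to $0$, because halving $\eps_k$ does not change $\lim\sigma_k$.
Pairing $(L_i)$ with an optimal solution of (\ref{dual}) proves existence.

For any $\delta_k$-solution, $\gamma_k\le\rho_k(\eps_k)$. By (\ref{growth}),
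Lemma \ref{lem-compact} and Cauchy's estimates, optimal solutions of
(\ref{dual}) have $\|h_i\|_1$ and the traces of their Gram matrices bounded
independently of $k$. Applying the functionals of the $\delta_k$-solution to
their identities gives $\sum_iL_i(p_i)\ge\rho_k(\eps_k)-C\delta_k$.
\end{proof}

\subsection{The sharp threshold}

To show that $\Phi$ rises to $f^*$ we need a condition at infinity.
Section \ref{ex4} shows that it cannot simply be dropped.

\begin{assumption}\label{ass2}
On $\R^n$, $|\nabla q_i|\le Cq_i$ and $|\nabla f_i|\le C(1+f-f^*)$ for all $i$.
\end{assumption}

This holds for a single polynomial with positive definite leading form. It
also holds when all $f_i$ are bounded and all $q_i$ have positive definite
leading forms, as for Shekel's foxholes.

A positive function $w$ is {\it temperate} if $w(x+a)\le C(1+|a|)^Mw(x)$ for
all $x,a$. Products and quotients of temperate functions are temperate. A
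positive polynomial $P$ with $|\nabla P|\le CP$ is temperate. Indeed,
$P\le C'P(x)$ on the unit ball around $x$, so all coefficients of $P(x+\cdot)$
are $O(P(x))$. We write $u\asymp v$ when $cv\le u\le Cv$, in the semidefinite
order for matrices.

\begin{lemma}\label{lem-kernel}
Let $S$ be a band-limited symmetric matrix function with $S\asymp wI$, where
$w$ is temperate. There is $\sigma$ such that $v^TSv\in\Sigma_\sigma$ for every
polynomial vector $v$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a real, even, band-limited Schwartz function with
$\int\varphi^2=1$. Put $\varphi_t(x)=t^{n/2}\varphi(tx)$. The Fourier
transform of $\varphi_t^2$ is $b(\xi/t)$, with $b$ smooth and $b(0)=1$. Take
an even $\zeta\in C_c^\infty$ equal to $1$ near the spectrum of $S$. For large
$t$ define $\hat\kappa_t(\xi)=\zeta(\xi)(1/b(\xi/t)-1)$.

As $t\to\infty$, $\kappa_t\to0$ in the Schwartz space. Since $w$ is temperate,
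$T=S+S*\kappa_t$ is positive semidefinite everywhere for large $t$. By
construction $S=T*\varphi_t^2$, so
\[
v(x)^TS(x)v(x)=\int_{\R^n}\big|T(a)^{1/2}v(x)\,\varphi_t(x-a)\big|^2da.
\]
This is the squared norm of an $L^2$-valued function of $x$. That function has
polynomial growth, and its spectrum lies in that of $\varphi_t$.
\end{proof}

We fix two auxiliary functions. Let $\chi$ be the square of the Fourier
transform of a smooth, radial, compactly supported probability density. It is
a band-limited Schwartz function with $\chi(0)=1$, $\nabla\chi(0)=0$,
$\nabla^2\chi(0)\prec0$, and $0\le\chi<1$ off the origin. It is an entire
function of $\sum_jx_j^2$. Hence
\[
\beta(x):=\frac{1-\chi(x)}{|x|^2}
\]
is band-limited, and $\beta\asymp(1+|x|^2)^{-1}$.

\begin{theorem}\label{th-sharp}
Under Assumptions \ref{ass1} and \ref{ass2}:
\begin{enumerate}
\item[(a)] $\Phi(\sigma)\to f^*$ as $\sigma\to\infty$. Hence, if
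$\eps_k^{1/k}\to0$,
\[
\rho_k(\eps_k)\to
\left\{\begin{array}{ll}
f^*&\mbox{if }\ (\log(1/\eps_k)-2k\log k)/k\to-\infty,\\
\rho_\infty&\mbox{if }\ (\log(1/\eps_k)-2k\log k)/k\to+\infty.
\end{array}\right.
\]
\item[(b)] Suppose also that $f$ has a unique global minimizer, with positive
definite Hessian, and that $\liminf_{|x|\to\infty}f>f^*$. Then
$\Phi(\sigma)=f^*$ for all large $\sigma$. There are $c,C$ such that, for
large $k$,
\[
|\rho_k(\eps)-f^*|\le e^{-ck}\quad\mbox{whenever}\quad
(C/k)^{2k}\le\eps\le C^{-2k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $w=1+f-f^*$. By Assumption \ref{ass2}, the polynomials $q_i$ and
$w\prod_iq_i$ are temperate, hence so is $w$. For $\gamma\le f^*$ and $t\ge1$,
put
\[
H_i=f_i-\frac{f-\gamma}N,\qquad h_i=H_i*\varphi_t^2.
\]
The $h_i$ are band-limited and sum to $\gamma$. Since $|\nabla H_i|\le Cw$, we
have $|h_i-H_i|\le Cw/t$.

If $\gamma<f^*$, then $f-\gamma\asymp w$. So for large $t$,
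$p_i-h_iq_i=q_i(f_i-h_i)\asymp q_iw$. By Lemma \ref{lem-kernel}, $\gamma$ is
feasible in (\ref{phi}) at some bandwidth. With Theorem \ref{th-limit},
(\ref{dirac}) and (\ref{sigma}), this proves (a).

For (b), we show that $\gamma=f^*$ is feasible. Problem (\ref{phi}) is
invariant under translations, so let the minimizer be $0$. Then
$f-f^*\asymp w\min(1,|x|^2)$. Let $\ell_i$ be the affine Taylor polynomial of
$H_i-h_i$ at $0$, and replace $h_i$ by $h_i+\ell_i\chi$. The sum of the $h_i$
is unchanged, since $\sum_i\ell_i=0$. Now $h_i-H_i$ vanishes at $0$ with its
gradient. As $t\to\infty$ it tends to $0$ locally in $C^2$, and uniformly
after division by $w$. So for one large $t$,
\[
s:=p_i-h_iq_i\asymp q_iw\min(1,|x|^2).
\]

Taylor's formula gives $s=x^TS_0x$, where
$S_0(x)=\int_0^1(1-u)\nabla^2s(ux)\,du$. This matrix is band-limited, and it
is positive definite on a closed ball around $0$. For $r>0$ put
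\[
S(x)=\chi(rx)S_0(x)+r^2\beta(rx)\,s(x)I.
\]
Then $S$ is band-limited, $x^TSx=s$, and $S$ is positive definite on that
ball. Outside the ball, for large $r$, the second term lies between
$sI/(2|x|^2)$ and $sI/|x|^2$. The first term has norm at most $s/(4|x|^2)$
there, because $\chi$ decays rapidly. Hence $S\asymp q_iw(1+|x|^2)^{-1}I$.
Lemma \ref{lem-kernel} gives $s\in\Sigma_\sigma$ for some $\sigma$.

The estimate in (b) follows from Theorem \ref{th-limit}(a) and from
(\ref{dirac}) at the minimizer.
\end{proof}

The threshold can also be stated for the exact SDP, with no reference to a
solver.

\begin{corollary}\label{cor-size}
Under Assumptions \ref{ass1} and \ref{ass2}, let $\rho_\infty<\gamma<f^*$. Let
$T_k$ be the infimum of $\sum_i\|L_i\|$ over the feasible points of
(\ref{primal}) with $\sum_iL_i(p_i)\le\gamma$. Then
$(ck)^{2k}\le T_k\le(Ck)^{2k}$ for large $k$.
\end{corollary}

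\begin{proof}
Let $\eps=(\pi\sigma/2k)^{2k}$. For a large fixed $\sigma$ we have
$\liminf\rho_k(\eps)>\gamma$. Since $\rho_k(\eps)\le\gamma+\eps T_k$, the lower
bound follows.

For a small fixed $\sigma>0$, right-continuity gives $\Phi(\sigma)<\gamma$. So
for large $k$ some feasible point, with $v=\sum_iL_i(p_i)$, has
$\eps\sum_i\|L_i\|<\gamma-v$. Give it weight $(f(0)-\gamma)/(f(0)-v)$ in a
convex combination with the measures $\delta_0/q_i(0)$. The result has value
$\gamma$ and norm at most $(f(0)-\gamma)/\eps+C$.
\end{proof}

\subsection{Distance to the sums of squares}

\begin{theorem}\label{th-dist}
Let $p$ be a polynomial, positive on $\R^n$, with positive definite leading
form. Put
\[
\delta_k=\min\{\|p-s\|_1:s\in\Sigma_0,\ \deg s\le2k\},\qquad
\sigma(p)=\inf\{\sigma:p\in\Sigma_\sigma\}.
\]
Then $\sigma(p)$ is finite, it is zero only if $p$ is an SOS of polynomials,
and
\[
\lim_{k\to\infty}k\,\delta_k^{1/2k}=\frac\pi2\,\sigma(p).
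\]
\end{theorem}

\begin{proof}
Finiteness follows from Lemma \ref{lem-kernel}. We use Theorem \ref{th-limit}
with $N=1$ and $q_1=1$. Here $\delta_k\le\eps$ is equivalent to
$\rho_k(\eps)\ge0$. By part (b), if $\delta_k\le\eps_k$ along a subsequence and
$\sigma_k\to\sigma$, then $p\in\Sigma_\sigma$. This gives
$\liminf k\delta_k^{1/2k}\ge\pi\sigma(p)/2$. It also shows that $p\in\Sigma_0$
if the limit is zero.

By part (a), the reverse inequality follows if, for every $\tau>\sigma(p)$,
some $\gamma>0$ has $p-\gamma\in\Sigma_\tau$. Choose $\tau'<\tau$ with
$p\in\Sigma_{\tau'}$, and let $\gamma_0=\frac12\min p$. The homogenization of
$p-\gamma_0$ is positive definite. So by Reznick's theorem \cite{reznick},
$(1+|x|^2)^r(p-\gamma_0)\in\Sigma_0$ for some integer $r\ge1$.

Put $b_0=(1+|x|^2)\beta$, so that $b_0\asymp1$. By Lemma \ref{lem-kernel},
there are $c_0,C_0,\sigma_0>0$ such that $\beta$, $b_0-c_0$ and $C_0-b_0$ lie
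in $\Sigma_{\sigma_0}$. For $0<\eta<1$ put $b(x)=(1+|x|^2)\beta(\eta x)$. Then
\[
b=b_0(\eta x)+(1-\eta^2)|x|^2\beta(\eta x)
=\eta^{-2}b_0(\eta x)-(\eta^{-2}-1)\beta(\eta x).
\]
So $b-c_0$ and $C_1-b$ lie in $\Sigma_{\eta\sigma_0}$, where
$C_1=C_0\eta^{-2}$. It follows that $b^r-c_0^r$, $C_1^r-b^r$ and
$b^r(p-\gamma_0)$ lie in $\Sigma_{r\eta\sigma_0}$. Therefore
\[
C_1^rp-\gamma_0c_0^r=(C_1^r-b^r)p+b^r(p-\gamma_0)+\gamma_0(b^r-c_0^r)
\in\Sigma_{\tau'+r\eta\sigma_0}.
\]
It remains to take $\eta$ small.
\end{proof}

\section{Examples}\label{examples}

All four examples satisfy Assumption \ref{ass1}. They are treated
analytically.

\subsection{The example of Bugarin, Henrion and Lasserre}\label{ex1}

In (\ref{example}) both terms are bounded and have infimum $1/2$. Moreover
$p_1-q_1/2=(1+x)^2/2$ and $p_2-q_2/2=1/2$. With Theorem \ref{th-stall}(a),
this gives $\rho_k(0)=1$ at every order. The same argument applies to the
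script of \cite{bhl}, which indexes the relaxations by the degree of the
matched monomials.

We have $f>3/2$ on $[0,\infty)$, $f\to3/2$ at infinity, and $f'>0$ on
$[-1,0]$. For $t>1$, the equation $f'(-t)=0$ reads
\[
\frac{t^2-1}{2t}\Big(\frac{1+2t^2}{1+t^2}\Big)^2=1.
\]
Its left side has positive derivative and range $(0,\infty)$. So the minimizer
is unique and nondegenerate, and Theorem \ref{th-sharp}(b) applies. In the
stated range of tolerances the values converge exponentially to $f^*$, in
agreement with the published table. By Corollary \ref{cor-size}, a feasible
point of value at most $1.1$ has moments of size at least $(ck)^{2k}$.

\subsection{A transition in closed form}

Let $f_1=-f_2=1/(1+x^2)$, so that $f^*=0$ and $\rho_\infty=-1$. We show that
$\Phi(\sigma)=-e^{-2\sigma}$. By Theorem \ref{th-limit}, it follows that
\[
\rho_k(\eps_k)=-\exp\Big(-\frac4\pi k\,\eps_k^{1/2k}\Big)+o(1)
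\]
whenever $\sigma_k$ stays bounded. The formula for $\Phi$ is a form of
Bernstein's classical result on approximating $1/(1+x^2)$ by entire functions,
and we include a short proof.

The squares
\[
s_1=e^{-2\sigma}(\cos\sigma x-x\sin\sigma x)^2,\qquad
s_2=e^{-2\sigma}(\sin\sigma x+x\cos\sigma x)^2
\]
take the values $p_1=1$ and $p_2=-1$ at $\pm\ii$. So the functions
$h_i=(p_i-s_i)/(1+x^2)$ are entire. They are feasible in (\ref{phi}), with sum
$-e^{-2\sigma}$.

Conversely, a feasible point has $f_1+\gamma\le h_1\le f_1$. So
$h=h_1-\gamma/2$ is bounded, has bandwidth $2\sigma$, and satisfies
$|f_1-h|\le|\gamma|/2$. For $0<r<1$ put
\[
\Theta=e^{2\ii\sigma x}\,\frac{1+\ii x}{1-\ii x},\qquad
\kappa=\frac{\Theta}{(1+x^2)(1-r\Theta^2)}.
\]
Closing the contour in the upper half-plane gives $\int h\kappa=0$ and
$\int f_1\kappa=\pi e^{-2\sigma}/4$. Since $|\Theta|=1$ on $\R$ and
$\Theta(\ii)=0$,
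\[
\int|{\rm Re}\,\kappa|\le\frac1{1+r}\int
{\rm Re}\,\frac{1+r\Theta^2}{1-r\Theta^2}\,\frac{dx}{1+x^2}=\frac\pi{1+r}.
\]
Letting $r\to1$ gives $|\gamma|\ge e^{-2\sigma}$.

\subsection{Motzkin's polynomial}

For $p=1+x_1^2x_2^2(|x|^2-3)$ it is classical that $f^*=0$ and
$\rho_\infty=-\infty$. Assumption \ref{ass2} fails, but the conclusion of
Theorem \ref{th-sharp}(a) still holds.

Fix $\delta>0$. Since $x_1^2x_2^2\max(0,3-|x|^2)\le1$, there is
$u\in C_c^\infty$ with $|x|^2-3+u>0$ and $x_1^2x_2^2u<1+\delta$ everywhere.
Both inequalities persist when $u$ is replaced by a band-limited function
close enough to it in the Schwartz space. Then
\[
p+\delta=(1+\delta-x_1^2x_2^2u)+x_1^2x_2^2(|x|^2-3+u).
\]
The brackets are comparable to $1$ and to $1+|x|^2$, so Lemma \ref{lem-kernel}
applies to both. Hence $\Phi(\sigma)\to0$. The effect observed in \cite{hl}
therefore has its threshold at $\log(1/\eps)=2k\log k+O(k)$.

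\subsection{A Rosenbrock-like valley}\label{ex4}

Let $f_1=-f_2=1/(1+(x_2-x_1^2)^2)$, so that $f^*=0$. A feasible point of
(\ref{phi}) has $f_1+\gamma\le h_1\le f_1$. Being bounded and band-limited,
$h_1$ is Lipschitz. But $f_1=1$ at $(t,t^2)$, while $f_1\to0$ at
$(t+t^{-1/2},t^2)$ as $t\to\infty$. This forces $\gamma\le-1$. The constants
$h_1=0$, $h_2=-1$ are feasible, so $\Phi\equiv-1$.

Theorem \ref{th-conv} still gives convergence to $f^*$. The narrowing valley
only moves the transition to a lower precision.

\section{Conclusion}

On unbounded sets, the tolerance is a parameter of the moment hierarchy in the
same way as the order. With $k\ll\log(1/\eps)\le ck\log k$, the relaxations of
\cite{bhl} converge on every basic closed semialgebraic set. On $\R^n$, under
Assumption \ref{ass1}, order and tolerance combine into the single bandwidth
$\frac2\pi k\eps^{1/2k}$, and the relaxations approach a band-limited SOS
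problem.

These results are asymptotic and concern residuals in the monomial basis. They
are not a rounding analysis of a particular solver. For $\eps>0$ the value
$\rho_k(\eps)$ need not be a lower bound on $f^*$. We have not determined the
exact threshold in the presence of constraints, or for valleys like that of
Section \ref{ex4}, and we have not treated the sparse relaxations of
\cite{bhl}.

\end{document}
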